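# When does a conformal ROC band cover the oracle curve? A sharp threshold and finite-sample guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conformal ROC band of Zheng, Yang and Song is built by counting the individual prediction limits that exceed a threshold. We ask at which thresholds the band inherits the validity of the individual intervals. Without a condition on the features, it can miss the oracle sensitivity at nearly every threshold, contrary to the published guarantee of $1-2\alpha$. For a logistic model with log-concave features, we give a sharp answer that holds in any dimension and for any linear classifier. At oracle sensitivity $s$, and for every test sample size, the probability that a limit of the band fails is at most the miss rate of the corresponding individual limit divided by $s(1-s)$. This factor is optimal. In large samples the band covers simultaneously on compact subsets of $\{s(1-s)>\alpha/2\}$, while coverage can tend to zero at any $s$ with $s(1-s)<\alpha/2$. At a random threshold, the limiting coverage is at least $\sqrt{1-2\alpha}$.

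*Key words and phrases:* Conformal prediction, log-concave distribution, logistic model, simultaneous coverage, Youden index.

## 1. Introduction

A confidence band for a Receiver Operating Characteristic (ROC) curve should reflect the bias of a classifier as well as its variance. To this end, Zheng et al. (2025) construct a conformal interval for the true log-odds of each test subject, and aggregate these intervals into a band for the oracle ROC curve. The aggregation is a delicate step. Each interval is valid on average over all subjects, whereas the band at a given threshold depends on the subjects near that threshold. In this article, we determine the thresholds at which the step is justified and how much coverage it costs.

### 1.1 Problem setting and conformal ROC band

Independent subjects with features $z$ and label $y\in\{0,1\}$ are split into training, calibration and test data. The oracle classifier is $\eta^*(z)=\operatorname{logit}P(y=1\mid z)$. The training data yield a working classifier $\eta_{tr}$ and a proxy $\hat\eta^*$ for the oracle. Write

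$$T=\eta^*(z),\qquad S=\eta_{tr}(z),\qquad R=T-S,\qquad \hat R=\hat\eta^*(z)-S.$$

The conformity scores $\hat R$ are called *ideal* if $\hat\eta^*=\eta^*$.

We treat sensitivity; the same arguments applied to the negative subjects handle specificity. Let $n$ and $m$ be the numbers of positive calibration and test subjects, regarded as fixed, with $\alpha(n+1)\ge4$. Let $q^-$ and $q^+$ be the order statistics of the $n$ calibration scores $\hat R_i$ with ranks

$$k^-=\lfloor\alpha(n+1)/2\rfloor-1,\qquad k^+=\lfloor(1-\alpha/2)(n+1)\rfloor .$$

The individual limits are $L=S+q^-$ and $U=S+q^+$. The band is $CI_{cf}(c,\alpha)=[Lo(c),Up(c)]$ and its target is $Sens_0(c)$, where

$$Lo(c)=\frac1m\sum_{j=1}^m1(L_j>c),\quad Up(c)=\frac1m\sum_{j=1}^m1(U_j>c),\quad Sens_0(c)=\frac1m\sum_{j=1}^m1(T_j>c).$$

Let $\mathcal F$ denote the training and calibration data, and let $P_1$ be the law of a new positive subject given $\mathcal F$. Put

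$$s(c)=P_1(T>c),\qquad v(c)=s(c)\{1-s(c)\},\qquad \alpha^+=P_1(T>U),\qquad\alpha^-=P_1(T<L).$$

A *random threshold* means $c=T_J$, with $J$ uniform on $\{1,\dots,m\}$.

Theorem 1 of Zheng et al. (2025) asserts limiting coverage of at least $1-2\alpha$ at a randomly chosen threshold, and an earlier version asserts $1-\alpha$ (Zheng et al., 2024). Wu et al. (2024) use the same aggregation for graph classifiers. Other guarantees change the construction. Lee et al. (2024) build different intervals for functions of a test batch. Li and Engelhard (2026) bound the oracle area under the curve after adding a miscoverage rate to each endpoint. The analogous bound here, $s(c)\le P_1(U>c)+\alpha^+$, always holds. However, its correction does not shrink as the classifier improves, and it does not tell us whether the band itself covers.

### 1.2 Failure of coverage for general features

**Example 1.** Let $P(y=1)=1/2$, $\alpha\in(0,1/2)$, $\delta=\alpha/4$ and $0<\epsilon\le1$. Given $y$, with $\pm$ the sign of $2y-1$, draw independently

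$$z_1\sim N(\pm\tfrac12,1),\qquad z_2\sim(1-\delta)N(\pm\tfrac{\epsilon^2}2,\epsilon^2)+\delta N(\pm\tfrac12,1).$$

The density ratio of $N(u/2,u)$ to $N(-u/2,u)$ at $x$ is $e^x$. Hence $\eta^*=z_1+z_2$ and $\operatorname{logit}P(y=1\mid z_1)=z_1$. Let $\eta_{tr}$ be the logistic maximum likelihood fit on $z_1$, and let $\hat\eta^*$ be the fit on both features. The proxy is consistent and $R$ is continuous and integrable, so both conditions of Zheng et al. (2025) hold.

**Proposition 1.** *In Example 1, let $\mathcal C$ be a compact set not containing $-1/\sqrt2$. For all small $\epsilon$, the probability that the band misses $Sens_0(c)$ at every $c\in\mathcal C$ tends to one as the sample sizes grow. The limiting coverage at a random threshold can be made arbitrarily small.*

The published guarantee is therefore false as stated. The first step in its proof that bounds the lower limit replaces $1(L_j>c)1(T_j>c)$ by the supposedly larger $1(R_j<q^-)1(T_j>c)$. This fails for any subject with $c<L_j\le T_j$.

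## 2. Coverage of the conformal ROC band

### 2.1 An inequality for discordant subjects

Call a pair $(S,T)$ *regular* if one of the following holds:

- The pair has a density $V^{-3}$, with $V:\mathbb R^2\to(0,\infty]$ convex.
- $S$ is an affine function of $T$, and $T$ has a continuous distribution whose support is an interval.

Every log-concave density has the first form, and so does the bivariate Cauchy density.

**Condition 1.** The pair $(S,T)$ is regular under $P_1$.

Condition 1 holds whenever $z$ has a log-concave density, $\eta^*$ is affine and nonconstant, and $\eta_{tr}$ is affine. Indeed, the expit function is log-concave, so the law of $z$ given $y=1$ is log-concave, and so are its linear images (Prékopa, 1973). The dimension, the selected features and the fitting method are arbitrary.

Only two kinds of subject affect $Sens_0(c)-Up(c)$. Those with $U\le c<T$ count against coverage, and those with $T\le c<U$ count in its favor. Our main inequality bounds the odds between them.

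**Theorem 1.** *Let $(U,T)$ be a regular pair, $c\in\mathbb R$, $s=P(T>c)$ and $p=P(T>U)$. If $p<s(1-s)$, then*

$$P(U\le c<T)\le\frac{p}{s(1-s)}\,P(T\le c<U).\tag{2.1}$$

*Moreover, $P(T\le c<U)>0$ unless $U=T$ almost surely.*

The closest published results known to us are the convexity theorems for floating bodies of Meyer and Reisner (1991) and Bobkov (2010); see also Nagy et al. (2019). They give subadditivity of upper quantiles, which compares $P(U>c)$ with $P(T>c)$. They require central symmetry, which conditioning on the label generally destroys even for Gaussian features. Theorem 1 needs no symmetry. It also bounds the ratio of the two probabilities, which is what a finite-sample guarantee requires.

### 2.2 Finite-sample coverage

**Theorem 2.** *Assume Condition 1. For every $m$, every $c$ with $v(c)>0$ and every integer $k\ge1$,*

$$P\Big\{Sens_0(c)\ge Up(c)+\frac km\,\Big|\,\mathcal F\Big\}\le\Big\{\frac{\alpha^+}{v(c)}\Big\}^k,\qquad P\Big\{Sens_0(c)\le Lo(c)-\frac km\,\Big|\,\mathcal F\Big\}\le\Big\{\frac{\alpha^-}{v(c)}\Big\}^k.\tag{2.2}$$

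*The same bounds hold for the probabilities that these events ever occur as the test sample grows. If the scores are ideal and $R$ has a continuous distribution, then*

$$P\{Sens_0(c)\in CI_{cf}(c,\alpha)\}\ge1-\frac{\alpha}{s(c)\{1-s(c)\}}.\tag{2.3}$$

For $0<\gamma\le1/4$, define the compact interval $\mathcal C_\gamma=\{c:v(c)\ge\gamma\}$.

**Theorem 3.** *Assume Condition 1, and let $k\ge1$ be an integer. Given $\mathcal F$, the event*

$$Lo(c)-k/m\le Sens_0(c)\le Up(c)+k/m\quad\text{for all }c\in\mathcal C_\gamma$$

*has probability at least $1-(m+1)\{(\alpha^+/\gamma)^k+(\alpha^-/\gamma)^k\}$.*

When $\alpha^\pm/\gamma$ is bounded away from one, simultaneous coverage thus needs a widening of only $O(m^{-1}\log m)$. Theorems 2 and 3 apply however close the classifier is to the oracle.

**Remark 1.** With ideal continuous scores, $\alpha^-$ and $1-\alpha^+$ are distributed as the $k^-$th and $k^+$th order statistics of $n$ uniform variables. Suppose instead that $\max_i|\hat R_i-R_i|\le\Delta$ and that $R$ has a density bounded by $K$. Then each of $q^\pm$ moves by at most $\Delta$, so each of $\alpha^\pm$ moves by at most $K\Delta$.

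### 2.3 Large-sample coverage and the sharp threshold

We now fix the data distribution and let the training size, $n$ and $m$ tend to infinity.

**Condition 2.** There is a fixed function $\eta_\infty$ such that $\eta_{tr}(z)-\eta_\infty(z)\to0$ and $\hat\eta^*(z)-\eta^*(z)\to0$ in probability for a new positive subject. The variables $T$, $S_\infty=\eta_\infty(z)$ and $R_\infty=T-S_\infty$ have continuous distributions. The $\alpha/2$ and $1-\alpha/2$ quantiles of $R_\infty$ are unique.

This condition describes a mis-specified classifier assessed with a consistent proxy.

**Theorem 4.** *Assume Condition 2, with $(S_\infty,T)$ regular and $\alpha<1/2$. For every $\gamma\in(\alpha/2,1/4]$,*

$$P\{Sens_0(c)\in CI_{cf}(c,\alpha)\text{ for all }c\in\mathcal C_\gamma\}\to1.$$

*At a random threshold, $\liminf P\{Sens_0(T_J)\in CI_{cf}(T_J,\alpha)\}\ge\sqrt{1-2\alpha}$.*

The boundary $s(1-s)=\alpha/2$ cannot be moved.

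**Theorem 5.** *Let $s,\alpha\in(0,1)$ satisfy $s(1-s)<\alpha/2$. There are a logistic model with two features having a log-concave density, a fixed affine classifier and a threshold $c$ with $s(c)=s$ such that, with ideal scores,*

$$P\{Sens_0(c)>Up(c)\}\to1.$$

Letting $\alpha/2$ decrease to $s(1-s)$ shows that, at each $s$, the bound (2.2) with $k=1$ cannot be multiplied by a constant smaller than one. The exponent in the definition of regularity is also optimal.

**Proposition 2.** *For every $d\in(0,1)$, inequality (2.1) fails for some pair with $p<s(1-s)$ and density $V^{-2-d}$, where $V$ is convex.*

**Remark 2.** The level $\sqrt{1-2\alpha}=1-\alpha-O(\alpha^2)$ is optimal to first order. Take $\eta_{tr}=\eta^*/2$ in any log-concave model, and let $t^+$ be the $1-\alpha/2$ quantile of $T$. By Lemma 3 below, $Up(c)$ converges to $s(2c-t^+)$. This is less than $s(c)$ whenever $0<s(c)<\alpha/2$. The other tail is symmetric, so the limiting coverage at a random threshold is at most $1-\alpha$.

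### 2.4 Youden index

Let $Spec_0$ be the empirical oracle specificity and $J^*=\max_c\{Sens_0(c)+Spec_0(c)-1\}$. Zheng et al. (2025) extend their interval for $J^*$ by $\alpha$ at each end, and ask for a shorter one. Let $s_0$, $Lo_0$ and $Up_0$ be the analogues of $s$, $Lo$ and $Up$ for negative subjects, and put $c^*=\operatorname{logit}P(y=1)$.

**Proposition 3.** *Suppose that the conditions of Theorem 4 hold in both classes, and that $s(1-s)$ and $s_0(1-s_0)$ exceed $\alpha/2$ at $c^*$. If $c^\dagger\to c^*$ in probability, then*

$$P\{Lo(c^\dagger)-Up_0(c^\dagger)\le J^*\le Up(c^\dagger)-Lo_0(c^\dagger)\}\to1.$$

Under these conditions, the whole additional length $2\alpha$ can be removed. One may take $c^\dagger$ to be the logit of the sample prevalence.

## 3. Application to reported bands

The simulation of Zheng et al. (2025) uses Gaussian features, so Theorems 2 and 3 apply to all three of its classifiers. Given a consistent proxy, Theorem 4 applies to the two that omit a feature. Table 1 lists the resulting guarantees.

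| $1-\alpha$ | 80% | 90% | 95% |
|---|---|---|---|
| Covered oracle sensitivities | (0.113, 0.887) | (0.053, 0.947) | (0.026, 0.974) |
| Coverage at a random threshold, at least | 0.774 | 0.894 | 0.948 |

*Table 1: Large-sample guarantees from Theorem 4.*

For a finite-sample illustration, take $m=1000$ and $\alpha^\pm\le0.025$. Apply Theorem 3 with $\gamma=0.09$ and $k=9$. After widening by $0.009$ on each side, the band covers at all thresholds with $0.1\le s(c)\le0.9$ simultaneously, with probability above $0.98$.

Although $s(c)$ is unknown, the reliable part of the band can be read from the plot. Write $\mathcal C_\gamma=[c_1,c_2]$ and $u=(1-\sqrt{1-4\gamma})/2$. By Hoeffding's inequality,

$$Sens_0(c_1)\ge1-u-\epsilon\quad\text{and}\quad Sens_0(c_2)\le u+\epsilon$$

with probability at least $1-2e^{-2m\epsilon^2}$. On this event and that of Theorem 3, every widened limit with a value in $(u+\epsilon,1-u-\epsilon)$ is correct. For the upper limit, monotonicity rules out such a value at $c<c_1$, and at $c>c_2$ such a value exceeds $Sens_0(c)$. The lower limit is symmetric.

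## 4. Discussion

The individual conformal intervals are distribution-free, but the ROC band assembled from them is not. Under Condition 1, the price of aggregation is the factor $1/\{s(1-s)\}$, and the same quantity determines which thresholds are covered in large samples.

Several limitations remain. First, Condition 1 need not hold for discrete features or nonlinear classifiers, and Example 1 shows that mixtures can be harmful. Second, bounding $\alpha^\pm$ in finite samples requires control of the proxy error. Third, our sharpness claims concern coverage; we do not claim that the band is the narrowest possible. Finally, we have not determined the exact worst-case coverage at a random threshold, which lies between $\sqrt{1-2\alpha}$ and $1-\alpha$.

## Appendix

### A Proof of Theorem 1

The first lemma is due to Ball (1988) for log-concave densities and to Bobkov (2010) for heavier tails. We include a short proof, using a change of variables of the kind in Cordero-Erausquin et al. (2015).

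**Lemma 1.** *Let $f=V^{-3}$ be a probability density on $\mathbb R^2$, with $V$ convex and finite near the origin. Then*

$$\varphi(\zeta)=\Big\{\int_0^\infty\lambda f(\lambda\zeta)\,d\lambda\Big\}^{-1/2}$$

*is finite, convex, positively homogeneous of degree one, and positive for $\zeta\neq0$.*

*Proof.* We use the following case of the theorem of Borell (1975) and Brascamp and Lieb (1976). If $W:\mathbb R^2\times\mathbb R\to(0,\infty]$ is convex, then $\zeta\mapsto\{\int W(\zeta,\tau)^{-3}d\tau\}^{-1/2}$ is convex.

The substitution $\lambda=1/\tau$ turns the integral defining $\varphi$ into $\int_0^\infty\{\tau V(\zeta/\tau)\}^{-3}d\tau$. The function $\tau V(\zeta/\tau)$ is jointly convex on $\tau>0$, so $\varphi$ is convex. Homogeneity is immediate, and $\varphi$ is finite because $f>0$ near the origin.

In polar coordinates, the convex set $\{\varphi\le1\}$ has area $\frac12\int f=\frac12$. It contains a neighborhood of the origin, so it is bounded. Hence $\varphi>0$ away from the origin. □

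The next lemma compares $\{\varphi\le1\}$ with a triangle, in the spirit of Grünbaum (1960). We give the upper half-plane an additional weight $1/r$, which produces the ratio in (2.1). Write $H(x,y)=xy/(x+y)$ for $x,y>0$. This function increases in each argument and is at most $\min(x,y)$.

**Lemma 2.** *Let $\varphi$ have the properties in Lemma 1, and let $0<r\le1$ and $t\in\mathbb R$. Define*

$$A=\frac1r\int_t^\infty\frac{dx}{\varphi(x,1)^{2}},\quad B=\frac1r\int_{-\infty}^t\frac{dx}{\varphi(x,1)^{2}},\quad C=\int_t^\infty\frac{dx}{\varphi(-x,-1)^{2}},\quad D=\int_{-\infty}^t\frac{dx}{\varphi(-x,-1)^{2}}.$$

*If $\sqrt r\,\varphi(t,1)\le\varphi(-t,-1)$, then $H(A+D,B+C)\le A+B$.*

*Proof.* The conclusion is immediate if $D\le B$ or $C\le A$, so assume $D>B$ and $C>A$. For any four positive numbers, expansion shows that

$$H(A+D,B+C)\le A+B\iff(D-B)(C-A)\le(A+B)^2.\tag{A.1}$$

Replacing $\varphi(x,y)$ by $\varphi(x+ty,y)$, we may take $t=0$. Let $h=\varphi(0,-1)$, and let $\sigma$ be a subgradient of $x\mapsto\varphi(x,-1)$ at zero. Reflection in $x$ exchanges $A$ with $B$ and $C$ with $D$, so we may assume $\sigma\ge0$.

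Put $\kappa_\pm=\sqrt r\,\varphi(\pm1,0)$. For $x>0$,

$$\sqrt r\,\varphi(\pm x,1)\le h+\kappa_\pm x,\qquad\varphi(\pm x,-1)\ge\max(h\pm\sigma x,\ \kappa_\pm x-h).\tag{A.2}$$

The first bound follows from subadditivity and the hypothesis $\sqrt r\,\varphi(0,1)\le h$. The second combines the subgradient inequality with

$$\varphi(\pm x,-1)\ge\sqrt r\,\varphi(\pm x,-1)\ge\sqrt r\{\varphi(\pm x,0)-\varphi(0,1)\}.$$

Both bounds remain true when $\kappa_+$ is replaced by $\max(\kappa_+,\sigma)$. We make this replacement.

Integrating the first bound gives

$$A\ge A_0=\frac1{h\kappa_+},\qquad B\ge B_0=\frac1{h\kappa_-}.$$

If $\sigma\ge\kappa_-$, then $D\le1/(h\sigma)\le B$, which was excluded. Hence $-\kappa_\pm<\pm\sigma\le\kappa_\pm$.

For $-\kappa<\rho<\kappa$, splitting the integral at $x=2h/(\kappa-\rho)$ gives

$$\int_0^\infty\frac{dx}{\max(h+\rho x,\ \kappa x-h)^2}=\frac4{h(\kappa+\rho)}-\frac1{h\kappa}.$$

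The formula also holds for $\rho=\kappa$. The second bound in (A.2) therefore yields

$$D\le D_0=\frac4{h(\kappa_++\sigma)}-A_0,\qquad C\le C_0=\frac4{h(\kappa_--\sigma)}-B_0.$$

By the inequality between arithmetic and harmonic means,

$$H(A_0+D_0,B_0+C_0)=\frac4{h(\kappa_++\kappa_-)}\le A_0+B_0.$$

Applying (A.1) to $A_0,B_0,C_0,D_0$, we obtain

$$(D-B)(C-A)\le(D_0-B_0)(C_0-A_0)\le(A_0+B_0)^2\le(A+B)^2.$$

A second use of (A.1) completes the proof. □

*Proof of Theorem 1.* Write $a=P(U\le c<T)$ and $b=P(T\le c<U)$. The hypothesis implies $0<s<1$ and $p<\min(s,1-s)$. If $U=T$ almost surely, then $a=0$, so exclude this case.

*Step 1: the affine case.* Suppose that $U=\mu+\nu T$. Then $\mu+\nu c>c$. Otherwise the affine function $T-U$, which is not identically zero, would be positive on one whole side of $c$, giving $p\ge\min(s,1-s)$. Since $c$ is interior to the support of $T$, it follows that $b>0$.

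If $\nu\ge0$, then $a=0$. If $\nu<0$, then $b=1-s$ and $a\le p$. In both cases (2.1) holds.

*Step 2: reduction in the density case.* Put $X=T-c$ and $Y=T-U$. This pair has a density $f=V^{-3}$ with $V$ convex, and

$$s=P(X>0),\quad p=P(Y>0),\quad a=P(0<X<Y),\quad b=P(Y<X<0).$$

The line $X=0$ meets the interior of the convex set $\{f>0\}$ in a nonempty open interval, so $a+b>0$.

Fix $r$ with $p/\{s(1-s)\}<r\le1$. It suffices to prove $a<rb$. This gives $b>0$, and letting $r$ decrease gives (2.1). Suppose, to the contrary, that $a\ge rb$. Then $a>0$.

*Step 3: the origin is interior to the support.* Three cones have positive mass:

$$P(0<X<Y)=a>0,\qquad P(Y<0<X)\ge s-p>0,$$

$$P(X<Y<0)\ge1-s-(p-a)-b\ge1-s-p/r>0.$$

Their angular ranges are $(45^\circ,90^\circ)$, $(270^\circ,360^\circ)$ and $(180^\circ,225^\circ)$. Choose a point of $\{f>0\}$ in each cone. All three angular gaps between these points are less than $180^\circ$, so their triangle contains the origin in its interior. Thus Lemma 1 applies.

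*Step 4: rotation of the threshold line.* Let $A(t),\dots,D(t)$ be the quantities in Lemma 2. The substitutions $(X,Y)=\pm\lambda(x,1)$ have Jacobian $\lambda$ and show that

$$A(t)=r^{-1}P(Y>0,X>tY),\qquad B(t)=r^{-1}P(Y>0,X<tY),$$

$$C(t)=P(Y<0,X<tY),\qquad D(t)=P(Y<0,X>tY).$$

Put $M=A+D$ and $N=B+C$. Then $A+B=p/r$ and $M+N$ is constant. The function $M$ is continuously differentiable, with

$$M'(t)=\varphi(-t,-1)^{-2}-r^{-1}\varphi(t,1)^{-2}.$$

We have $M(0)\ge s$ and $N(0)\ge1-s$. Hence, at any $t$ with $M(t)=M(0)$,

$$H\{M(t),N(t)\}\ge s(1-s)>p/r=A(t)+B(t).$$

The hypothesis of Lemma 2 must fail at such a point, which means that $M'(t)>0$.

In particular, $M(t)>M(0)$ for small $t>0$. A first return to the level $M(0)$ would have $M'\le0$, which is impossible. Thus $M(1)>M(0)$. But $M(1)-M(0)=b-a/r\le0$, a contradiction. □

### B Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Condition on $\mathcal F$ and put $r=\alpha^+/v(c)$. The cases $r=0$ and $r\ge1$ are trivial, so let $0<r<1$. The variables $\xi_j=1(T_j>c)-1(U_j>c)$ are independent and identically distributed, and

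$$W_m(c)=\sum_{j=1}^m\xi_j=m\{Sens_0(c)-Up(c)\}.$$

Let $a=P_1(\xi_j=1)$ and $b=P_1(\xi_j=-1)$. The pair $(U,T)$ is regular, so $a\le rb$ by Theorem 1. Consequently,

$$E(r^{-\xi_j}\mid\mathcal F)=1+(1-r)(a/r-b)\le1.$$

Hence $r^{-W_m(c)}$ is a nonnegative supermartingale starting at one. By Ville's (1939) inequality, it ever reaches $r^{-k}$ with probability at most $r^k$. This proves the bound for the upper limit.

For the lower limit, apply Theorem 1 to $(-L,-T)$ at $-c$. Since $T$ has no atoms, when $\alpha^-<v(c)$ we get

$$P_1(T\le c<L)\le P_1(T<c\le L)\le\frac{\alpha^-}{v(c)}P_1(L<c\le T)\le\frac{\alpha^-}{v(c)}P_1(L\le c<T).$$

The same supermartingale argument now applies to $1(L_j>c)-1(T_j>c)$.

Finally, suppose that the scores are ideal and continuous, and put $x=\alpha(n+1)/2$. The means of uniform order statistics give

$$E(\alpha^++\alpha^-)=\frac{n+1-k^++k^-}{n+1}=\frac{\lceil x\rceil+\lfloor x\rfloor-1}{n+1}\le\alpha.$$

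Taking $k=1$ in (2.2) and averaging proves (2.3). □

*Proof of Theorem 3.* Condition on $\mathcal F$, and write $\mathcal C_\gamma=[c_1,c_2]$ and $r=\alpha^+/\gamma$. The step function $c\mapsto W_m(c)$ is right-continuous and jumps upward only at the points $U_j$. Its maximum on $\mathcal C_\gamma$ is therefore attained at $c_1$ or at some $U_j\in\mathcal C_\gamma$. The widened upper limit fails only if this maximum is at least $k+1$.

At $c_1$, this has probability at most $r^k$ by Theorem 2. At $c=U_j$, the other $m-1$ subjects must contribute at least $k$. They are independent of $U_j$, so Theorem 2, applied conditionally on $U_j$, again gives the bound $r^k$. The union bound is $(m+1)r^k$.

For the lower limit, the corresponding step function jumps upward only at the $T_j$, and the argument is the same. □

### C Proofs of the remaining results

Let $q_\infty^-$ and $q_\infty^+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $R_\infty$. Put $L_\infty=S_\infty+q_\infty^-$ and $U_\infty=S_\infty+q_\infty^+$.

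**Lemma 3.** *Under Condition 2, $Lo(c)$, $Up(c)$ and $Sens_0(c)$ converge in probability, uniformly in $c$, to $P_1(L_\infty>c)$, $P_1(U_\infty>c)$ and $s(c)$.*

*Proof.* Fix $\epsilon>0$. By Markov's inequality, the fraction of calibration subjects with $|\hat R_i-R_{\infty,i}|>\epsilon$ tends to zero in probability. Up to this fraction, the empirical distribution function of the $\hat R_i$ at $x$ lies between that of the $R_{\infty,i}$ at $x-\epsilon$ and at $x+\epsilon$.

By the Glivenko–Cantelli theorem and continuity, it converges uniformly to the distribution function of $R_\infty$. Uniqueness of the quantiles gives $q^\pm\to q^\pm_\infty$ in probability. The same sandwich argument now applies to $L_j$ and $U_j$. The claim for $Sens_0$ is the Glivenko–Cantelli theorem. □

*Proof of Proposition 1.* Both fitted logistic models are correctly specified, so Condition 2 holds with $S_\infty=z_1$ and $R_\infty=z_2$. Since $\delta<\alpha/2$, both quantiles $q_\infty^\pm$ tend to zero as $\epsilon\to0$. Both limiting edges of the band then converge uniformly to $\bar\Phi(c-1/2)$, where $\bar\Phi$ is the standard normal survival function. Meanwhile, uniformly in $c$,

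$$s(c)-\bar\Phi(c-\tfrac12)\to\delta\Big\{\bar\Phi\Big(\frac{c-1}{\sqrt2}\Big)-\bar\Phi(c-\tfrac12)\Big\}.$$

The right side vanishes only at $c=-1/\sqrt2$, so it is bounded away from zero on $\mathcal C$. Lemma 3 gives the first claim.

The laws of $T$ for $0<\epsilon\le1$ are tight and have uniformly bounded densities. Hence $\mathcal C$ can be chosen to make $P_1(T\notin\mathcal C)$ arbitrarily small, uniformly in $\epsilon$. This gives the second claim. □

*Proof of Theorem 4.* We have $P_1(T>U_\infty)=\alpha/2<\gamma$. By Theorem 1, with $a$ and $b$ as in its proof,

$$P_1(U_\infty>c)-s(c)=b-a>0\quad\text{for }c\in\mathcal C_\gamma.$$

Likewise $s(c)-P_1(L_\infty>c)>0$. Both differences are continuous, so they are bounded away from zero on $\mathcal C_\gamma$. Lemma 3 proves simultaneous coverage.

The variable $s(T_J)$ is uniform on $(0,1)$, so $P(T_J\in\mathcal C_\gamma)=\sqrt{1-4\gamma}$. Let $\gamma$ decrease to $\alpha/2$. □

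*Proof of Theorem 5.* Put $v=s(1-s)$. Let $z$ be uniform on the triangle $\{z_1,z_2\ge0,\ z_1+z_2\le1\}$, and define

$$X=sz_2-(1-s)z_1,\qquad Y=v-(1-s)z_1-sz_2.$$

Computing areas gives $P(X>0)=s$ and $P(Y>0)=v<\alpha/2$. The $1-\alpha/2$ quantile $y_0$ of $Y$ is therefore negative.

The pair $(X,Y)$ has density $1/v$ on a triangle, which the line $X=0$ crosses in the segment $|Y|\le v$. By dominated convergence,

$$P\{X>\epsilon(Y-y_0)\}=s-\frac\epsilon v\int_{-v}^v(y-y_0)\,dy+o(\epsilon)=s+2\epsilon y_0+o(\epsilon).$$

Fix $\epsilon>0$ for which this probability is less than $s$.

Take $\eta^*=\delta X$ and $\eta_{tr}=\delta(X-\epsilon Y)$ with $\delta>0$, so that $R=\delta\epsilon Y$. As $\delta\to0$, the law of $z$ among positive subjects converges to the uniform law in total variation. Hence the $1-s$ quantile $x_\delta$ of $X$ under $P_1$ tends to zero, and the $1-\alpha/2$ quantile $y_\delta$ of $Y$ tends to $y_0$. For small $\delta$ and $c=\delta x_\delta$, we obtain

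$$P_1(U_\infty>c)=P_1\{X-\epsilon(Y-y_\delta)>x_\delta\}<s=s(c).$$

Lemma 3 completes the proof. □

*Proof of Proposition 2.* Let $(T,Z)$ have density proportional to $(1+Z)^{-2-d}$ on the cone $|T|<Z$. Integration gives

$$P(Z>1/d)=\Big(\frac d{1+d}\Big)^d\frac{1+2d}{1+d}.$$

The logarithmic derivative of this expression in $d$ is $2/(1+2d)-\log(1+1/d)<0$, and its value at $d=1$ is $3/4$. For $d<1$, we can thus choose $\tau>1/d$ with $P(Z<\tau)<1/4$.

Put $U=T-\epsilon(\tau-Z)$ and $c=0$. The pair $(U,T)$ has a density of the required form, with $s=1/2$ and $p<1/4$. By dominated convergence, $(a-b)/\epsilon$ tends, as $\epsilon\downarrow0$, to a positive multiple of

$$\int_0^\infty(\tau-x)(1+x)^{-2-d}dx=\frac{\tau-1/d}{1+d}>0.$$

Thus $a>b$ for small $\epsilon$, which violates (2.1). □

*Proof of Proposition 3.* The likelihood ratio of the two classes is $\exp(T-c^*)$, so $s-s_0$ is maximized at $c^*$. By Lemma 3, $J^*\to s(c^*)-s_0(c^*)$ in probability. The two endpoints converge to their population values at $c^*$. By the strict inequalities in the proof of Theorem 4, applied in each class, these values lie strictly on either side of $s(c^*)-s_0(c^*)$. □

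## References

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica 88*, 69–84.

Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. *Probability Theory and Related Fields 147*, 303–332.

Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica 6*, 111–136.

Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis 22*, 366–389.

Cordero-Erausquin, D., M. Fradelizi, G. Paouris, and P. Pivovarov (2015). Volume of the polar of random sets and shadow systems. *Mathematische Annalen 362*, 1305–1325.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics 10*, 1257–1261.

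Lee, Y., E. Tchetgen Tchetgen, and E. Dobriban (2024). Batch predictive inference. arXiv:2409.13990.

Li, Y. and M. M. Engelhard (2026). Extending ROC analysis to uncertainty-aware risk prediction with an interval-based AUC (iAUC). arXiv:2602.04775.

Meyer, M. and S. Reisner (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata 37*, 327–337.

Nagy, S., C. Schütt, and E. M. Werner (2019). Halfspace depth and floating body. *Statistics Surveys 13*, 52–118.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum 34*, 335–343.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

Wu, Y., B. Yang, E. Chen, Y. Chen, and Z. Zheng (2024). Conditional prediction ROC bands for graph classification. arXiv:2410.15239.

Zheng, Z., B. Yang, and P. Song (2024). Quantifying uncertainty in classification performance: ROC confidence bands using conformal prediction. arXiv:2405.12953.

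Zheng, Z., B. Yang, and P. X.-K. Song (2025). Classification uncertainty quantification: A comparison between bootstrap and conformal ROC confidence bands. *Statistica Sinica*, preprint SS-2025-0127. doi:10.5705/ss.202025.0127.
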